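# LARGE UNIFORM IMPROVEMENTS OF STEPWISE ONE-SIDED TESTS FOR INDEPENDENT NORMAL MEANS

Claude

*Autonomous unpublished manuscript*

For independent normal endpoints and Lehmann's additive loss, Cohen and Sackrowitz proved that the single-step procedure is admissible and that the step-up procedure is not. We determine how much can be gained by a procedure whose risk never exceeds that of a stepwise one.

There are $k$ independent normal observations with unit variances and nonnegative means, and each mean is tested for being zero. The level $\alpha\le 1/2$ and the loss are fixed. Domination is exact and holds on the whole parameter space. The gains in (i) and (ii) are evaluated at mean vectors whose nonzero coordinates lie in $[\gamma,\log k]$, for fixed $\gamma>0$.

(i) Among procedures that dominate the Benjamini–Hochberg (BH) procedure, the infimum of the risk at a given point is $(\mathrm{FRR}-\mathrm{FAR})_++o(k)$. Here FRR and FAR are the expected numbers of false rejections and false acceptances of BH at that point. In an example the risk falls from order $k$ to less than $\alpha$, and the false discovery rate is still controlled.

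(ii) Given any procedure whatever, there is one that dominates Holm's procedure and has risk at most $o(k)$ above that of the given one. The same holds for Hochberg's procedure, and for BH with an explicit penalty.

(iii) If FRR and FAR must both be nowhere increased, BH can be improved by only $o(k)$.

The main tool converts a procedure whose realized loss is rarely worse than that of the stepwise procedure into one whose risk is never worse.

*AMS subject classifications.* 62C15, 62C25, 62J15.

*Key words and phrases.* Admissibility, compound decision problem, false discovery rate, finite action problem, Stein effect, step-down procedure, step-up procedure.

## 1. Introduction.

Lehmann (1957) proposed judging a multiple test by a weighted count of its false rejections and false acceptances. Cohen and Sackrowitz (CS) (2005a) applied this criterion to the procedures in common use, for one-sided hypotheses about normal means. In the independent case they found that single-step is admissible and that step-down is a limit of Bayes procedures. CS (2005b) showed that step-up is inadmissible, even for the vector risk that records the two kinds of error separately. See also CS (2007) and Cohen, Kolassa and Sackrowitz (2007). Admissibility of the individual tests under dependence has been studied by Cohen, Sackrowitz and Xu (2009) and by Ghosh and Chakrabarti (2026).

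The step-up result resembles Stein's phenomenon, since admissible tests combine into an inadmissible procedure. But Stein's phenomenon matters because of its size. The estimator of James and Stein (1961) reduces the risk at any chosen point from $k$ to $2$, and increases it nowhere. An inadmissibility theorem does not tell us whether anything comparable is possible in multiple testing.

Two other lines of work bear on this question without settling it. Compound decision rules, from Robbins (1951) to Sun and Cai (2007), can save order $k$ errors. Their guarantees are asymptotic, and they are not shown to dominate a standard procedure. Solari and Goeman (2017) and Goeman (2026) enlarge the rejection set of the procedure of Benjamini and Hochberg (1995) while controlling the false discovery rate (FDR). An enlargement adds false rejections when all hypotheses are true, so it cannot dominate in Lehmann's sense.

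We show that the effect is of order $k$. The model is that of independent normal observations with unit variances, point nulls and one-sided alternatives. In the following summary the level $\alpha\le1/2$ and the loss are fixed, and "dominates" refers to all nonnegative mean vectors. In Results 1.2 and 1.3 the gain is evaluated where each mean is zero or lies in $[\gamma,\log k]$, with $\gamma>0$ fixed.

RESULT 1.1. Suppose a procedure retains the Bonferroni rejections. Suppose also that, at every mean vector, its loss exceeds that of the Holm, Hochberg or BH procedure with probability at most $k^{-K}$, for a suitable constant $K$. Then it can be modified so as to dominate that procedure. The modification changes its risk by $O(1/k)$ when the means are at most $\{2\log(2k/\alpha)\}^{1/2}$.

RESULT 1.2. Over the procedures that dominate BH, the infimum of the risk at a given point is $(\mathrm{FRR}-\mathrm{FAR})_++o(k)$. If $\alpha=0.05$, half of the means are $2$ and the rest are $0$, then BH has risk of order $k$. A procedure that dominates BH and controls the FDR has risk $0.025+o(1)$ there, and the constant $0.025$ is optimal.

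RESULT 1.3. Every procedure is matched to within $o(k)$ by one that dominates Holm's procedure, and likewise for Hochberg's. For BH this holds up to an explicit penalty, which vanishes for every procedure that enlarges the BH rejection set.

RESULT 1.4. For the vector risk (FRR, FAR), the possible improvement of BH is $o(k)$, uniformly over all nonnegative mean vectors.

Result 1.4 shows that improvements of BH in the sense of CS (2005b) are necessarily small relative to $k$. Results 1.2 and 1.3 should be compared with the admissibility of single-step. In the example the Holm and Bonferroni procedures both make order $k$ errors. Holm's errors can be removed almost entirely without loss elsewhere, and Bonferroni's cannot be reduced at all.

The proofs have two parts. First we depart from the stepwise procedure only when a confidence bound shows that the realized loss will not increase. This idea is due, in estimation, to Trippe, Deshpande and Broderick (2022), who observe that it need not give domination in risk. Then we remove the remaining excess risk. This takes care, because the gain of any dominating procedure vanishes at the origin and decays at a Gaussian rate along the coordinate axes.

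The resulting procedures are randomized, and no attempt is made to optimize constants. Correlated endpoints and composite nulls are not treated.

Section 2 gives the model and Section 3 the stepwise procedures. Section 4 contains the conversion theorem and Section 5 its consequences. Proofs are in the Appendix.

## 2. Model and preliminaries.

2.1. *Model.* We observe $Z\sim N_k(\mu,I)$ with $\mu\in\Omega=[0,\infty)^k$, and test $H_i:\mu_i=0$ against $\mu_i>0$ for $i=1,\dots,k$. This is problem (2.2) of CS (2005a). The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

2.2. *Preliminaries.* A procedure is a measurable map $\psi:\mathbb R^k\to[0,1]^k$, where $\psi_i(z)$ is the probability of rejecting $H_i$. Write $|\psi|=\sum_i\psi_i$. For fixed $b>0$ the loss and risk are
$$L(a,\mu)=\sum_{i:\mu_i=0}a_i+b\sum_{i:\mu_i>0}(1-a_i),\qquad R(\psi,\mu)=E_\mu L(\psi(Z),\mu).$$
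Thus $R=\mathrm{FRR}+b\,\mathrm{FAR}$, where $\mathrm{FRR}(\psi,\mu)$ and $\mathrm{FAR}(\psi,\mu)$ are the expected numbers of false rejections and false acceptances. The FDR depends also on the joint randomization, which we specify when it is needed.

We say that $\psi$ *dominates* $\psi^0$ if $R(\psi,\mu)\le R(\psi^0,\mu)$ on $\Omega$, with strict inequality somewhere. It *strictly dominates* $\psi^0$ if, moreover, the inequality is strict for all $\mu\ne0$. The gain from a perturbation $h$ is
$$G(h,\mu)=R(\psi^0,\mu)-R(\psi^0+h,\mu)=\sum_i w_iE_\mu h_i,\tag{2.1}$$
where $w_i=b$ if $\mu_i>0$ and $w_i=-1$ if $\mu_i=0$.

The letter $K$ denotes constants that depend only on $b$. Its value may change from line to line.

## 3. The stepwise procedures.

Let $c_1>\dots>c_k$ be critical values, let $c_0=\infty$, and put $m_r(z)=\#\{i:z_i>c_r\}$. Both procedures below are given by $\psi^0_i(z)=1\{z_i>c_N\}$, and both make exactly $N=N(z)$ rejections.

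PROCEDURE 3.1 (Step-down). $N$ is the largest $r\in\{0,\dots,k\}$ such that $m_j\ge j$ for all $j\le r$.

PROCEDURE 3.2 (Step-up). $N$ is the largest $r\in\{0,\dots,k\}$ such that $m_r\ge r$.

From now on $\psi^0$ is one of these procedures, and the following is assumed.

CONDITION 3.3. $k\ge4$, and $M\ge2$ is a number such that, for all $r$,
$$c_1\le M,\qquad c_r-c_{r+1}\ge e^{-M^2},\qquad \bar\Phi(c_r)\le r/(2k).$$

Since $\bar\Phi(M)\ge e^{-M^2}$ for $M\ge 2$, the condition implies
$$c_k\ge0,\qquad e^{-M^2}\le\bar\Phi(c_1)\le 1/(2k),\qquad \Phi(c_1)^k\ge1/2.\tag{3.1}$$

BH is step-up with $\bar\Phi(c_r)=\alpha r/k$. The procedures of Holm (1979) and Hochberg (1988) are step-down and step-up with $\bar\Phi(c_r)=\alpha/(k-r+1)$. For $\alpha\le1/2$, all three satisfy Condition 3.3 with any $M\ge\{2\log(2k/\alpha)\}^{1/2}$. Indeed, $\bar\Phi(c_1)\ge\alpha/k$, and successive tail probabilities differ by at least $\alpha/(2k^2)$. For $\alpha\le0.39$ the same is true of the step-down constants $\Phi(c_r)^{k-r+1}=1-\alpha$ used by CS (2005a).

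We say that $\psi^0$ is of *familywise type* if $\bar\Phi(c_r)\le1/\{2(k-r+1)\}$ for all $r$. All these examples except BH are of familywise type.

LEMMA 3.4. (i) *If $\psi^0$ is of familywise type, then $\mathrm{FRR}(\psi^0,\mu)\le27$ on $\Omega$.*

(ii) *For BH at a fixed level, the standard deviation of $N$ satisfies $\sup_{\mu\in\Omega}\mathrm{sd}_\mu(N)=o(k)$.*

## 4. Properties of dominating procedures.

We begin with two necessary conditions.

THEOREM 4.1. *Suppose $R(\psi,\mu)\le R(\psi^0,\mu)$ on $\Omega$. Then $\psi_i=1$ almost everywhere on $\{z_i>c_1\}$, and $E_\mu|\psi|\ge E_\mu N$ for every $\mu\in\Omega$.*

Call a procedure $\tilde\psi$ *$\delta$-safe* if $\tilde\psi_i=1$ on $\{z_i>c_1\}$ for each $i$, and
$$P_\mu\{L(\tilde\psi(Z),\mu)>L(\psi^0(Z),\mu)\}\le\delta\qquad\text{for all }\mu\in\Omega.$$

THEOREM 4.2. *There is a constant $K_*\ge3$, depending only on $b$, with the following property. Assume Condition 3.3 and let $\delta=e^{-K_*M^2}$. For every $\delta$-safe $\tilde\psi$ there is a procedure $\psi^*$ that strictly dominates $\psi^0$ and satisfies*
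$$E_\mu\|\psi^*-\tilde\psi\|_1\le e^{-M^2},\qquad\mu\in[0,M]^k.\tag{4.1}$$
*In the step-up case, $\psi^*$ can be randomized so that its probability of making any rejection at $\mu=0$ is at most that of $\psi^0$.*

REMARK 4.3. The strict decrease of the critical values cannot simply be dropped. When they are all equal, $\psi^0$ is single-step, which is admissible by Theorem 4.1 of CS (2005a).

## 5. The size of the improvement.

5.1. *Improvement at a given point.* Define
$$\rho(\mu)=\inf\{R(\psi,\mu):\psi\text{ dominates }\psi^0\}.$$

THEOREM 5.1. *Assume Condition 3.3. Let $\mu^*$ have $s\ge1$ coordinates in $[\gamma,M]$, where $\gamma>0$, and let its other coordinates be zero. Put $n=K(M\sqrt s+M^2)/\gamma^2$, for a suitable $K$. Then*
$$\max\{(k-s)\bar\Phi(c_1),\ E_{\mu^*}N-s\}\ \le\ \rho(\mu^*)\ \le\ (k-s)\bar\Phi(c_1)+E_{\mu^*}(N-s+n)_++\frac{1+b}{k}.$$
*The upper bound is met by a procedure that strictly dominates $\psi^0$. If $\psi^0$ is BH at level $\alpha$ and $\alpha s^2\ge4kn$, this procedure can be chosen to have FDR at most $\alpha$ throughout $\Omega$.*

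Write $\Omega_k(\gamma)=(\{0\}\cup[\gamma,\log k])^k$.

COROLLARY 5.2. *Let $\psi^0$ be BH, and fix $\alpha\le1/2$ and $\gamma>0$. Uniformly for $\mu\in\Omega_k(\gamma)$,*
$$\rho(\mu)=\{\mathrm{FRR}(\psi^0,\mu)-\mathrm{FAR}(\psi^0,\mu)\}_++o(k).$$

EXAMPLE 5.3. Let $\psi^0$ be BH, Holm or Hochberg with $\alpha=0.05$. Let half of the coordinates of $\mu^*$ be $2$ and the rest $0$. No hypothesis is rejected unless $Z_i>c_k\approx1.645$, so $R(\psi^0,\mu^*)\ge0.18\,bk$. Also $N\le m_k$, and $m_k$ is a sum of independent indicators with mean below $0.35k$. With $M=\log k$, Hoeffding's inequality gives $E_{\mu^*}(N-k/2+n)_+\to0$. Hence $\rho(\mu^*)\to0.025$. For BH the condition for FDR control holds for all large $k$.

5.2. *Matching an arbitrary procedure.* Like the James–Stein estimator, the procedure of Theorem 5.1 is aimed at a chosen point. We next consider an arbitrary competitor $\chi$, which may adapt to the data or use fixed side information.

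For $a,a^0\in[0,1]^k$, define the numbers of false rejections added and removed in passing from $a^0$ to $a$:
$$V^+(a,a^0)=\sum_{i:\mu_i=0}(a_i-a_i^0)_+,\qquad V^-(a,a^0)=\sum_{i:\mu_i=0}(a^0_i-a_i)_+.$$
Put
$$D(a,a^0)=\{|a^0|-|a|+(1+1/b)V^+(a,a^0)\}_+,$$
$$\Delta(\chi,\mu)=\min\{E_\mu V^-(\chi,\psi^0),\ E_\mu D(\chi,\psi^0)\}.$$
The penalty $\Delta$ is zero if $\chi$ retains all the rejections of $\psi^0$. It is also zero if the net increase in rejections is always at least $1+1/b$ times the number of false rejections added. Finally, let
$$\lambda=\tfrac14\sqrt{\log k},\qquad\Lambda(\mu)=\sum_{i:\mu_i>0}e^{-\lambda\mu_i}.$$

THEOREM 5.4. *Assume Condition 3.3. For every procedure $\chi$ there is a procedure $\psi^*$ that strictly dominates $\psi^0$ and satisfies, for all $\mu\in[0,M]^k$,*
$$R(\psi^*,\mu)\le R(\chi,\mu)+\min\{\mathrm{FRR}(\psi^0,\mu),\ \Delta(\chi,\mu)+K\,\mathrm{sd}_\mu(N)\}+K\{Mk^{31/32}+\Lambda(\mu)\}.$$

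COROLLARY 5.5. *Fix $\alpha\le1/2$ and $\gamma>0$. In each of the following cases there is a $\psi^*$ that strictly dominates $\psi^0$ and satisfies the stated bound, uniformly in $\chi$ and in $\mu\in\Omega_k(\gamma)$.*

(i) *For Holm or Hochberg, $R(\psi^*,\mu)\le R(\chi,\mu)+o(k)$.*

(ii) *For BH, $R(\psi^*,\mu)\le R(\chi,\mu)+\Delta(\chi,\mu)+o(k)$.*

(iii) *For Holm or Hochberg, $\psi^*$ can be taken permutation equivariant with $R(\psi^*,\mu)\le\inf_tR(\chi^t,\mu)+o(k)$, where $\chi^t_i=1\{z_i>t\}$.*

Part (iii) combines exact domination with a compound decision guarantee. The procedure asymptotically matches the best common cutoff that could be chosen with knowledge of $\mu$.

REMARK 5.6. Some penalty is necessary in (ii). To see this, let $\chi$ be the constant action that is correct at a point where $\mathrm{FRR}-\mathrm{FAR}$ is of order $k$, and apply Corollary 5.2. Some separation from zero is also necessary. A dominating procedure has $E_0|\psi|=E_0N$. Its risk at $(t,\dots,t)$ therefore tends to $b(k-E_0N)$ as $t\downarrow0$, while rejecting everything has risk zero there.

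5.3. *The vector risk.* The large improvements of BH depend on trading one kind of error against the other at some parameter points.

THEOREM 5.7. *Let $\psi^0$ be BH at a fixed level $\alpha\le1/2$. There is a sequence $\varepsilon_k\to0$ with the following property. If the FRR and the FAR of $\psi$ are both at most those of $\psi^0$ throughout $\Omega$, then $R(\psi,\mu)\ge R(\psi^0,\mu)-\varepsilon_kk$ for all $\mu\in\Omega$.*

# APPENDIX

## A.1. Proofs of Lemma 3.4 and Theorem 4.1.

PROOF OF LEMMA 3.4. Let $p_i=\bar\Phi(Z_i)$.

(i) Suppose there are $k_0$ true hypotheses and $v\ge1$ of them are rejected. Then $N\le k-k_0+v$, so
$$\bar\Phi(c_N)\le1/\{2(k_0-v+1)\}\le v/(2k_0).$$
By the Chernoff bound, the probability that at least $v$ null $p$-values are this small is at most $(e/4)^{v/2}$. Finally, $\sum_v v(e/4)^{v/2}<27$.

(ii) We use the limiting threshold argument of Genovese and Wasserman (2002). Take any sequence of mean vectors with $k\to\infty$. Pass to a subsequence along which the empirical distribution of the means converges to a law $\Pi$ on $[0,\infty]$. For $0<t<1$ put
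$$F_m(t)=\bar\Phi(\bar\Phi^{-1}(t)-m),\qquad F=\int F_m\,\Pi(dm).$$
The empirical distribution function of the $p_i$ converges to the continuous function $F$ in probability, uniformly on compact subsets of $(0,1)$.

Each $F_m$ with $0<m<\infty$ is strictly concave, and $F_\infty=1$. So $F(t)/t$ is either identically $1$ or strictly decreasing. Hence there is $t_0\in[0,\alpha]$ such that $F(t)>t/\alpha$ for $0<t<t_0$ and $F(t)<t/\alpha$ for $t>t_0$. It follows that
$$\alpha N/k\to t_0\ \text{ in probability},\qquad F(t_0+)=t_0/\alpha.\tag{A.1}$$
Thus $\mathrm{sd}(N)/k\to0$ along the subsequence, which proves (ii). □

PROOF OF THEOREM 4.1. Let $h=\psi-\psi^0$. When all means are positive, (2.1) gives $\sum_jE_\mu h_j\ge0$. By continuity this holds on all of $\Omega$, which is the second assertion.

At $\mu=te_i$ with $t>0$ we also have $(1+b)E_\mu h_i\ge\sum_jE_\mu h_j$. Hence $E_0[h_ie^{t(Z_i-c_1)}]\ge0$. We now argue as in Stein (1956). The contribution from $\{Z_i\le c_1\}$ is at most $1$, and $h_i\le0$ on $\{Z_i>c_1\}$. Letting $t\to\infty$ forces $h_i=0$ almost everywhere on the latter set. □

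## A.2. Proof of Theorem 4.2.

In this subsection, $x\lesssim y$ means $x\le e^{KM^2}y$, where $K$ depends only on $b$ and is chosen before $K_*$. In particular $k\lesssim1$, by (3.1). We need two lemmas.

LEMMA A.1. *Let $J$ be a set of three indices, and fix the coordinates outside $J$. As a function of $z_J$, $(\psi^0_i)_{i\in J}$ is a stepwise procedure of the same kind as $\psi^0$, with critical values $a_1>a_2>a_3$ taken from among the $c_r$.*

*There is an event $A$, determined by the coordinates outside $J$, with $P_0(A)\ge1/9$ and $a_1=c_1$ on $A$. In the step-up case, if $A$ occurs and exactly two hypotheses in $J$ are rejected, then $N=2$.*

PROOF. Let $m^J_r=\#\{i\in J:z_i>c_r\}$ and $d_r=r-\#\{i\notin J:z_i>c_r\}$. Then $d_0=0$, $d_r\le d_{r-1}+1$ and $d_k\ge3$. The inequality $m_r\ge r$ is equivalent to $m_r^J\ge d_r$.

For step-down, put $r_j=\min\{r:d_r\ge j\}$ and $a_j=c_{r_j}$. Then $r_1<r_2<r_3$ and $d_{r_j}=j$. If the inequality holds for all $r\le r_3$, both procedures reject all of $J$. Otherwise let it first fail at $r\le r_3$, and write $m_r^J=j-1$. Then $j\le d_r\le3$, so $r_j\le r$ and $m^J_{r_j}<j$. Hence $r=r_j$. The three-coordinate procedure first fails at step $j$, and both procedures reject the coordinates of $J$ that exceed $c_r$.

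For step-up, put $r_j=\max\{r:d_r\le j\}$ and $a_j=c_{r_j}$. Then $r_0<r_1<r_2<r_3$. Let $j^*$ be the largest $j\in\{0,\dots,3\}$ with $m^J_{r_j}\ge j$, so that $N\ge r_{j^*}$. Conversely, let $j=m_N^J$. Then $d_N\le j$, so $N\le r_j$ and $j\le j^*$. Thus $N=r_{j^*}$ and $m_N^J=j^*$, as required.

Let $A=\{d_r\ge3\text{ for all }r\ge3\}$. On $A$ we have $r_1=1$ and $r_2=2$ in both cases, which gives the stated properties.

Under $P_0$, the $k-3$ outside $p$-values all exceed $3/(2k)$ with probability at least $e^{-3/2}$. Given this, the variables $(2kp_i-3)/(2k-3)$ are independent and uniform. By Simes (1986), with probability $1/2$ fewer than $j$ of them lie below $j/\{2(k-3)\}$, simultaneously for $j=1,\dots,k-3$. Since $\bar\Phi(c_r)\le r/(2k)$, these events together imply $A$. Hence $P_0(A)\ge e^{-3/2}/2>1/9$. □

The next lemma supplies a small gain with a quantitative lower bound at every $\mu$.

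LEMMA A.2. *There is a permutation equivariant $g$ such that $\psi^0+g$ is a procedure, $G(g,0)=0$, and, for $\mu_1\ge\mu_2\ge\dots\ge\mu_k\ge0$,*
$$G(g,\mu)\gtrsim\mu_2e^{-(\mu_2^2+\mu_3^2)/2-3M\mu_1}+1\{\mu_2\le1/k\}\min(1,\mu_1)\Phi(c_1-\mu_1).\tag{A.2}$$
*In the step-up case, moreover,*
$$P_0(N>0)-E_0\max_i(\psi_i^0+g_i)\gtrsim1.\tag{A.3}$$

PROOF. We first treat a procedure on three coordinates, with critical values $a_1>a_2>a_3$ as in Lemma A.1. Put $d=e^{-M^2}/4$. The $a_j$ lie in $[0,M]$ and are at least $4d$ apart. Let $\langle x\rangle$ be the uniform law on $(x-d,x)$. Its Laplace transform at $t\ge0$ is $e^{xt}u(t)$, where
$$u(t)=(1-e^{-dt})/(dt)\in[e^{-dt},1].$$

*Step 1: construction.* Let $a=a_2$ for step-down and $a=a_3$ for step-up. Let $(i,j,l)$ be an ordering of $(1,2,3)$. If $z_l>a_1$ and $a_3<z_i<a_2$, then $H_i$ is rejected exactly when $z_j>a$. We move rejection probability across this jump.

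For $0<\epsilon\le d$, define a signed measure $\nu_{ijl}$ as follows. Give $z_l$ the weight $e^{-3Mz_l}\phi(z_l)\,dz_l$ on $(M,\infty)$. Given $z_l$, put $\epsilon'=\epsilon e^{-3Mz_l}$, and give $(z_i,z_j)$ the signed law
$$\langle a_2\rangle\otimes\mathrm{Unif}(a-\epsilon',a)-\langle a_2-d\rangle\otimes\mathrm{Unif}(a,a+\epsilon').$$

A second measure is needed near the axes. Write $[x,y,z]$ for the law $\langle x\rangle\otimes\langle y\rangle\otimes\langle z\rangle$ of $(z_i,z_j,z_l)$, and let $a_1'=a_1+d$ and $a_2'=a_2+d$. Define
$$\begin{aligned}\tau_i={}&[a_1,a_3,a_3]-[a_2',a_1',a_3]-[a_2',a_3,a_1']+[a_3,a_1',a_1']\\&+18\iota\{2[a_3,a_2',a_2']-[a_2',a_2',a_3]-[a_2',a_3,a_2']\},\end{aligned}$$
where $\iota=1$ for step-up and $\iota=0$ for step-down. The second line serves only to obtain (A.3).

Each of these measures has total mass zero. Every positive term lies where $H_i$ is accepted, and every negative term lies where $H_i$ is rejected. For $0<\theta\le1$, define $g_i$ by
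$$g_i(z)\phi(z_1)\phi(z_2)\phi(z_3)\,dz=\kappa(\nu_{ijl}+\nu_{ilj}+\theta\tau_i)(dz).$$
The density of $\nu_{ijl}$ is at most $\phi(z_l)/(d\epsilon)$ in absolute value, and $|z_i|,|z_j|\le2M$ on its support. The measure $\tau_i$ is supported in $[-2M,2M]^3$, and its density is $\lesssim1$ in absolute value. We will choose $\theta,\epsilon\gtrsim1$. We can then take $\kappa\gtrsim1$ with $|g_i|\le1/2$, so that $\psi^0+g$ is a procedure. These three constants will not depend on the $a_j$.

*Step 2: the swaps.* Let $t=\mu_1\ge\mu_2\ge\mu_3\ge0$ with $t>0$, and let hats denote Laplace transforms. The function
$$W(y)=\int_M^\infty e^{(y-3M)x}\phi(x)\,dx=e^{(y-3M)^2/2}\,\bar\Phi(4M-y)$$
is increasing. For $y\ge0$ it satisfies
$$W(y)\gtrsim e^{y^2/2-3My},\qquad e^{3My}W(y-3M)\lesssim W(y),\qquad e^{6My}\lesssim W(y).\tag{A.4}$$
Replacing $z_j$ by $a$ gives $\hat\nu_{ijl}(\mu)=P_{ijl}+E_{ijl}$, where
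$$P_{ijl}=W(\mu_l)e^{a\mu_j}e^{a_2\mu_i}u(\mu_i)(1-e^{-d\mu_i}),$$
$$|E_{ijl}|\le2\epsilon\mu_je^{a_2'\mu_j+a_2\mu_i}W(\mu_l-3M).$$
The term $P_{ijl}$ is nonnegative and vanishes when $\mu_i=0$. Therefore $w_iP_{ijl}=bP_{ijl}$. Since $a\ge0$ and $a_2\ge2d$,
$$P_{231}\ge d\mu_2W(t),\qquad P_{123}\gtrsim u(t)e^{a_2t}(1-e^{-dt}).\tag{A.5}$$

Define
$$S=u(t)(e^{a_1t}-e^{a_3t}),\qquad S'=u(t)(e^{a_2't}-e^{a_3t}).$$
Then $S\ge e^{3dt}S'$. Also
$$S\ge e^{-dt}\{e^{(a_2+4d)t}-e^{(a_2+2d)t}\}\ge2dt\,e^{a_2't}.$$

If $j\ne1$ or $\mu_2\ge1$, then $\mu_j\le\mu_2e^{Mt}$. In that case (A.4) and (A.5) give
$$|E_{ijl}|\le2\epsilon\mu_2e^{3Mt}W(t-3M)\lesssim\epsilon P_{231}.$$
If $j=1$ and $\mu_2<1$, then $|E_{ijl}|\le2\epsilon e^Mte^{a_2't}\lesssim\epsilon S$. So in all cases
$$|E_{ijl}|\lesssim\epsilon(P_{231}+S).\tag{A.6}$$

*Step 3: the measures $\tau_i$.* Let $\mu^0=(t,0,0)$. The total variation of $\tau_i$ is at most $76$, so
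$$|\hat\tau_i(\mu)-\hat\tau_i(\mu^0)|\le76\cdot4M\mu_2e^{6Mt}\lesssim P_{231}.\tag{A.7}$$
At $\mu^0$, the first line of $\tau_i$ has transform $S-2S'$ if $i=1$, and $0$ otherwise. The expression in braces has transform $-2S'$ if $i=1$, and $S'$ otherwise. With the weights $w_i$ taken at $\mu$, we have $w_1=b$, and hence
$$\sum_iw_i\hat\tau_i(\mu^0)\ge bS-K_0S'$$
for some $K_0$ depending only on $b$.

If $e^{3dt}\ge2K_0/b$, then $K_0S'\le bS/2$. Otherwise $e^{dt}\le K$, and concavity of $1-e^{-x}$ gives
$$S'\le e^{dt}(M/d)u(t)e^{a_2t}(1-e^{-dt})\lesssim P_{123}.$$
Combining these facts with (A.6) and (A.7), we obtain, for some $C\lesssim1$,
$$\kappa^{-1}e^{\|\mu\|^2/2}G(g,\mu)\ge(b-C\theta)(P_{231}+P_{123})+\theta bS/2-C\epsilon(P_{231}+S).$$
Choose first $\theta\gtrsim1$ and then $\epsilon\gtrsim1$ small enough that the right side is $\gtrsim P_{231}+S$.

The quantity $e^{-t^2/2}u(t)e^{a_1t}$ is the average over $(a_1-d,a_1)$ of the increasing function $\phi(x-t)/\phi(x)$. It is at least $\Phi(a_1-d-t)$, and also at least $\Phi(a_1-t)-\Phi(a_1-d-t)$. It is therefore at least $\Phi(a_1-t)/2$. In addition, $1-e^{-(a_1-a_3)t}\gtrsim\min(1,t)$. With (A.4) and (A.5), this gives
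$$G(g,\mu)\gtrsim e^{-(\mu_2^2+\mu_3^2)/2}\{\mu_2e^{-3Mt}+\min(1,t)\Phi(a_1-t)\}.\tag{A.8}$$
The construction is symmetric and has zero gain at the origin. So its gain is nonnegative on all of $[0,\infty)^3$.

*Step 4: $k$ coordinates.* For each triple $J$, apply the construction conditionally on the outside coordinates, using Lemma A.1. Let $g$ be the average over all triples. There are at most $k^3\lesssim1$ triples, and each contributes a nonnegative gain.

For $J=\{1,2,3\}$, (A.8) gives the first term of (A.2). If $\mu_2\le1/k$, the Cauchy–Schwarz inequality gives
$$P_\mu(A)\ge P_0(A)^2\exp\Big(-\sum_{i>3}\mu_i^2\Big)\ge1/(81e).$$
Since $a_1=c_1$ on $A$, we also get the second term.

By convexity of the maximum, it suffices to prove (A.3) for one triple. The maximum can increase only where $N=0$. There, only the three terms $[a_1,a_3,a_3]$ contribute, and together they add at most $3\kappa\theta$ to its expectation.

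Now consider, on $A$, any of the three cubes of the form $[a_2',a_2',a_3]$. Exactly two hypotheses are rejected there, and $g$ lowers both of their rejection probabilities by the same amount. All other rejection probabilities are at most $1/2$. These cubes subtract $3\cdot18\kappa\theta P_0(A)\ge6\kappa\theta$. This proves (A.3). □

PROOF OF THEOREM 4.2. Let $h=\tilde\psi-\psi^0$, so that $h_i=0$ on $\{z_i>c_1\}$. We modify $h$ until any harm it does is a tiny multiple of (A.2).

*Step 1: trimming.* The event $\{\sum_iw_ih_i<0\}$ has $P_\mu$-probability at most $\delta$, and it depends on $\mu$ only through the support of $\mu$. Letting $\mu\to0$ with fixed support shows that each of these events has $P_0$-probability at most $\delta$.

Use the empty support, the full support and the $k$ singletons. Outside the corresponding events, $\sum_ih_i=0$ and every $h_i\ge0$. Hence
$$P_0(h\ne0)\le2k\delta.$$

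Let $Q_l=\{x\le4M:P_0(h\ne0\mid Z_l=x)\le\delta^{1/2}\}$, let $Q=\prod_lQ_l$, and put $h'=h1_Q$. For $\mu\in[0,M]^k$, the Markov and Cauchy–Schwarz inequalities give
$$P_\mu(Z\notin Q)\le k\{e^{-9M^2/2}+e^{M^2/2}(2k)^{1/2}\delta^{1/4}\}.\tag{A.9}$$

*Step 2: cancellation on the axes.* Let $N_i=\#\{l\ne i:z_l>c_1\}$ and $\beta_i=E_0[h_i'(1-N_i)]$, so that $|\beta_i|\lesssim\delta$. Let $v_i^0$ be the multiple, with $E_0v_i^0=|\beta_i|$, of the indicator of
$$\{z_i\le0,\ N_i=0\}\ \text{ if }\beta_i<0,\qquad\{z_i\le0,\ N_i=2,\ \max_lz_l\le4M\}\ \text{ if }\beta_i\ge0.$$
By (3.1), both sets have $P_0$-probability $\gtrsim1$. Thus $0\le v_i^0\lesssim\delta$, and
$$E_0[(h_i'+v_i^0)(1-N_i)]=0.\tag{A.10}$$

For $l\ne i$ put $e_{il}(x)=E_0[h_i'+v_i^0\mid Z_l=x]$. Then $|e_{il}|\lesssim\delta^{1/2}$, and $e_{il}(x)=0$ for $x>4M$. With $e_{il}^\pm$ denoting the positive and negative parts, define
$$v_i^l(z)=\frac{1\{z_l>c_1,\ N_i=1\}}{\Phi(c_1)^{k-2}}\left[2e_{il}^-(z_l)1\{z_i\le0\}-e_{il}^+(z_l)\frac{1\{c_2<z_i\le c_1\}}{\Phi(c_1)-\Phi(c_2)}\right].$$

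Set $v_i=v_i^0+\sum_{l\ne i}v_i^l$ and $H=h'+v$. Then $\sup|v_i|\lesssim\delta^{1/2}$. The function $v_i$ is positive only where $z_i\le0$, and there $\psi_i^0=0$. It is negative only where $z_i>c_2$ and another coordinate exceeds $c_1$, and there $\psi_i^0=1$.

For $x>c_1$ we have $E_0[v_i^l\mid Z_l=x]=-e_{il}(x)$, and $E_0[v_i^l\mid Z_j=x]=0$ for $j\ne l$. In particular, $\sum_{l\ne i}E_0v_i^l=-E_0[(h_i'+v_i^0)N_i]$. Using (A.10), we obtain for all $i$ and $l$, including $l=i$,
$$E_0H_i=0,\qquad E_0[H_i\mid Z_l=x]=0\ \text{ for }x>c_1,\qquad\sup_xE_0[\,|H_i|\mid Z_l=x]\lesssim\delta^{1/2}.\tag{A.11}$$
Also $H=0$ unless $\max_lz_l\le4M$, and $|H_i|\le2$ if $K_*$ is large.

*Step 3: comparison with $g$.* We claim that
$$-G(H,\mu)\lesssim\delta^{1/20}G(g,\mu)\qquad\text{on }\Omega.\tag{A.12}$$
The properties of $H$ used below are invariant under relabeling, so we may assume $\mu_1\ge\dots\ge\mu_k$.

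Suppose first that $\mu_2>1/k$. Safety and the bound on $v$ give $-G(H,\mu)\lesssim\delta^{1/2}$. The support of $H$ gives $-G(H,\mu)\lesssim\prod_{l\le3}\Phi(4M-\mu_l)$. Take the geometric mean of these bounds with weights $1/10$ and $9/10$. Then
$$-G(H,\mu)\lesssim\delta^{1/20}\exp\Big\{-\tfrac9{20}\sum_{l\le3}(\mu_l-4M)_+^2\Big\}\lesssim\delta^{1/20}\exp\Big\{-\tfrac25\sum_{l\le3}\mu_l^2\Big\}.$$
Now $\frac25\sum_{l\le3}\mu_l^2\ge(\mu_2^2+\mu_3^2)/2+\mu_1^2/5$, and $e^{-\mu_1^2/5}\lesssim e^{-3M\mu_1}$. Since $\mu_2\gtrsim1$, the first term of (A.2) gives (A.12).

Suppose next that $\mu_2\le1/k$, and put $\mu^0=(\mu_1,0,\dots,0)$. The $L^1$ distance between $\phi(\cdot-\mu_1)$ and $\phi$ is at most $\mu_1$. So (A.11) gives
$$|E_{\mu^0}H_i|\lesssim\delta^{1/2}\min\{\mu_1,\Phi(c_1-\mu_1)\}\lesssim\delta^{1/2}\min(1,\mu_1)\Phi(c_1-\mu_1).$$
Under $P_{\mu^0}$, the likelihood ratio $dP_\mu/dP_{\mu^0}$ has variance $\exp(\sum_{l>1}\mu_l^2)-1\le2k\mu_2^2$. Also $E_{\mu^0}H_i^2\lesssim\delta^{1/2}\Phi(4M-\mu_1)$. By Cauchy–Schwarz,
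$$|E_\mu H_i-E_{\mu^0}H_i|\lesssim\delta^{1/4}\mu_2\Phi(4M-\mu_1)^{1/2}\lesssim\delta^{1/4}\mu_2e^{-3M\mu_1}.$$
Summing over $i$ and using both terms of (A.2) gives (A.12).

*Step 4: mixing.* Let $\omega=e^{-3M^2}$, and define
$$\psi^*=(1-\omega)(\psi^0+h')+\frac\omega2(\psi^0+g)+\frac\omega2\Big(\psi^0+\frac{2(1-\omega)}\omega v\Big).\tag{A.13}$$
For large $K_*$ this is a mixture of three procedures. It equals $\psi^0+(1-\omega)H+\omega g/2$. By (A.12), its gain is at least $\omega G(g,\mu)/4$ when $K_*$ is large. By (A.2), this is positive for every $\mu\neq0$.

Moreover, $E_\mu\|\psi^*-\tilde\psi\|_1\le k\omega+kP_\mu(Z\notin Q)$. Together with (A.9) and (3.1), this gives (4.1) for large $K_*$.

For the last assertion, choose a component of (A.13) at random. Carry out the first with any randomization. Carry out the second and third by comparing all their coordinates with one uniform variable. At $\mu=0$, the first and third components raise the probability of some rejection by $\lesssim\delta^{1/2}$. By (A.3), the second lowers it by $\gtrsim1$. The net change is negative for large $K_*$. □

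## A.3. Proofs of Theorems 5.1 and 5.4 and their corollaries.

Let $\delta=e^{-K_*M^2}$. Safe procedures are obtained as follows.

Let $\pi$ be a procedure with $\pi_i=1$ on $\{z_i>c_1\}$. Write $\pi-\psi^0=h^+-h^-$ in positive and negative parts, and abbreviate $V^\pm=V^\pm(\pi,\psi^0)$ and $D=D(\pi,\psi^0)$. Given a statistic $\hat V\in[0,\infty]$, put
$$B=|h^+|-(1+1/b)\hat V,$$
and define
$$\tilde\psi=\begin{cases}\psi^0,&B\le0,\\ \psi^0+h^+-\zeta h^-,&B>0,\end{cases}\qquad\zeta=\min(1,B/|h^-|).\tag{A.14}$$

LEMMA A.3. *If $P_\mu(\hat V<V^+)\le\delta$ on $\Omega$, then $\tilde\psi$ is $\delta$-safe. Moreover,*
$$L(\tilde\psi,\mu)\le L(\pi,\mu)+\min(V^-,D)+K(\hat V-V^+)_+.$$

PROOF. Put $B_0=|h^+|-(1+1/b)V^+$. Then $\sum_iw_ih_i^+=bB_0$ and $D=(|h^-|-B_0)_+$. If $B>0$ and $\hat V\ge V^+$, then
$$L(\psi^0,\mu)-L(\tilde\psi,\mu)\ge bB_0-b\zeta|h^-|\ge0.$$
This proves safety.

Let $\xi=(B_0-B)_+=(1+1/b)(\hat V-V^+)_+$. If $B>0$, the excess loss of $\tilde\psi$ over $\pi$ is at most $(1-\zeta)V^-\le\min(V^-,D+\xi)$. If $B\le0$, the excess is at most $bB_0+V^-$. In that case $B_0\le\xi$ and $V^-\le|h^-|\le D+\xi$. □

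PROOF OF THEOREM 5.1. We have $R(\psi,\mu^*)\ge\mathrm{FRR}(\psi,\mu^*)\ge E_{\mu^*}|\psi|-s$. Both lower bounds therefore follow from Theorem 4.1.

For the upper bound, let $T$ be the support of $\mu^*$, and put $\pi_i=1\{i\in T\text{ or }z_i>c_1\}$. The statistic $U=\sum_{i\in T}(Z_i-\mu_i^*)^2$ is chi-squared with $s$ degrees of freedom and noncentrality $\nu=\sum_{i\in T}(\mu_i-\mu^*_i)^2$. By Lemma 8.1 of Birgé (2001), for $x>0$ each of the events
$$U\ge s+\nu+2\sqrt{(s+2\nu)x}+2x,\qquad U\le s+\nu-2\sqrt{(s+2\nu)x}$$
has probability at most $e^{-x}$. Take $x=K_*M^2$, and define
$$\mathcal F=\{U\le s+2\sqrt{sx}+2x\},\qquad n_0=(8\sqrt{sx}+12x)/\gamma^2,\qquad n_1=\lceil(1+1/b)n_0\rceil.$$
Choose the constant in $n$ so that $(1+b)n_1\le n$.

We have $P_{\mu^*}(\mathcal F)\ge1-\delta$. If more than $n_0$ hypotheses in $T$ are true, then $\nu\ge8\sqrt{sx}+12x$. Since $2\sqrt{(s+2\nu)x}\le2\sqrt{sx}+\nu/2+4x$, it follows in that case that $P_\mu(\mathcal F)\le\delta$.

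Let $\hat V=bn_1/(1+b)$ on $\mathcal F$ and $\hat V=\infty$ elsewhere. The quantity $V^+$ is at most the number of true hypotheses in $T$. So (A.14) is $\delta$-safe, by Lemma A.3.

Now take $\mu=\mu^*$ and suppose $\mathcal F$ occurs. Let $f_0$ and $f_1$ be the numbers of false rejections and false acceptances of $\psi^0$, and let $q=\#\{i\notin T:Z_i>c_1\}$. Then $f_0-f_1=N-s$, $B=f_1-n_1$ and $|h^-|=f_0-q$. The loss of $\tilde\psi$ is
$$N-s+(1+b)f_1\ \text{ if }f_1\le n_1,\qquad q+(N-s-q+n_1)_+\ \text{ if }f_1>n_1.$$
Both expressions are at most $q+(N-s+n)_+$. Theorem 4.2 now gives the upper bound, because $k\delta+e^{-M^2}\le1/k$.

It remains to check the FDR. When $B>0$, the number $\zeta|h^-|$ is an integer. Carry out (A.14) by withdrawing exactly that many of the rejections marked by $h^-$, chosen uniformly at random. The resulting rule then makes at least $\max(N,s)$ rejections. The first component of (A.13) uses this rule on $Q$ and BH elsewhere.

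With $k_0$ true hypotheses, BH has FDR at most $\alpha k_0/k$ [Benjamini and Hochberg (1995)]. Also $\delta+\omega\le\alpha/(2k)$, by (3.1). There are three cases.

(a) At $\mu=0$, the last assertion of Theorem 4.2 applies.

(b) If $\mu\ne0$ and more than $n_0$ hypotheses in $T$ are true, the FDR is at most $\alpha(1-1/k)+\delta+\omega\le\alpha$.

(c) If at most $n_0$ hypotheses in $T$ are true, the false discovery proportion of the first component exceeds that of BH by at most $n/s$. The assumption $\alpha s^2\ge4kn$ gives $n\le s/8$ and $n/s\le\alpha s/(4k)$. So the FDR is at most
$$\alpha-\alpha(s-n)/k+n/s+\omega\le\alpha-5\alpha s/(8k)+\omega\le\alpha.\qquad\square$$

PROOF OF COROLLARY 5.2. Take $M=\log k$, which satisfies Condition 3.3 for large $k$. Then $n=o(k)$. We have $E_\mu N-s=\mathrm{FRR}-\mathrm{FAR}$ and
$$E_\mu(N-s+n)_+\le(E_\mu N-s)_++\mathrm{sd}_\mu(N)+n.$$
Apply Theorem 5.1 and Lemma 3.4(ii). At $\mu=0$, Theorem 4.1 gives $\rho(0)=E_0N$. □

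For Theorem 5.4 we need a confidence bound $\hat V$ for an arbitrary procedure. We obtain one by smoothing the procedure with a little noise. The next lemma combines Stein's (1981) identity with the splitting of a normal vector by added noise, as in Tian (2020). Luo, Fithian and Lei (2024) treat the related problem of estimating the FDR of a general selection rule.

LEMMA A.4. *Let $Y=Z+\sqrt\eta\,Z'$, where $0<\eta\le1$ and $Z'\sim N_k(0,I)$ is independent of $Z$. Suppose $|f_i|\le C$ and $E_\mu[f_i(Y)\mid Y_{-i}]=0$ for each $i$. Then, for $x>0$,*
$$P_\mu\Big\{\Big|\sum_iE[f_i(Y)\mid Z]\Big|>x\Big\}\le2\exp\{-\eta x^2/(8C^2k)\}.$$

PROOF. Let $\sigma^2=1+\eta$, and let $\phi_i$ be the $N(\mu_i,\sigma^2)$ density. Put
$$\Gamma_i(y)=\phi_i(y_i)^{-1}\int_{y_i}^\infty f_i(t,y_{-i})\phi_i(t)\,dt.$$
The integral over the whole line vanishes, so $|\Gamma_i|\le C\sigma\sqrt{\pi/2}\le2C$. Also $f_i=(y_i-\mu_i)\Gamma_i/\sigma^2-\partial_i\Gamma_i$. Integration by parts in $Z'$ gives
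$$\sum_iE[f_i(Y)\mid Z]=E[\Gamma(Y)\cdot\Xi\mid Z],\qquad\Xi=(Y-\mu)/\sigma^2-Z'/\sqrt\eta.$$
The centered normal vector $\Xi$ is uncorrelated with $Y$, hence independent of it. Its covariance is $(1/\eta-1/\sigma^2)I$. By Jensen's inequality, the sum has moment generating function at most $\exp(2t^2C^2k/\eta)$. The Chernoff bound completes the proof. □

PROOF OF THEOREM 5.4. Take $\eta=k^{-2/3}$, and let $Y$ and $\sigma^2$ be as above. For a function $f$ write $\bar f(z)=E[f(Y)\mid Z=z]$. This operation does not involve $\mu$. The Kullback–Leibler divergence of the law of $Y$ from that of $Z$ is at most $k\eta^2/4$. Their total variation distance is therefore at most $k^{-1/6}$.

Put
$$\chi_i'(y)=\chi_i(y)1\{y_i>-\lambda\},\qquad\pi_i=\max(\bar\chi_i',1\{z_i>c_1\}).$$
Since $\Phi(-\lambda)\le k^{-1/32}$ and $k\bar\Phi(c_1)\le1/2$,
$$R(\pi,\mu)\le R(\chi,\mu)+Kk^{31/32}.\tag{A.15}$$

*Step 1: the confidence bound.* For $0\le r\le k$, define
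$$q_{ir}(y)=\chi_i'(y)1\{y_i\le c_r\},\qquad q^*_{ir}(y)=q_{ir}(y+\lambda\sigma^2e_i)\,e^{-\lambda y_i-\lambda^2\sigma^2/2},$$
where $e_i$ is the $i$th unit vector. A change of variable gives
$$E_\mu[q^*_{ir}(Y)\mid Y_{-i}]=e^{-\lambda\mu_i}E_\mu[q_{ir}(Y)\mid Y_{-i}].$$
The function $q^*_{ir}$ vanishes unless $y_i>-\lambda(1+\sigma^2)$. Hence $0\le q^*_{ir}\le e^{2\lambda^2}=k^{1/8}$.

Apply Lemma A.4 to $f_i=q^*_{ir}-e^{-\lambda\mu_i}q_{ir}$, with $x=KMk^{23/24}$ and $K$ large. For every $\mu\in\Omega$, with probability at least $1-\delta$,
$$\max_{0\le r\le k}\Big|\sum_i\{\bar q^*_{ir}(Z)-e^{-\lambda\mu_i}\bar q_{ir}(Z)\}\Big|\le x.\tag{A.16}$$

Let $X=\max_{1\le r\le k}\sum_i\bar\Phi(|Z_i-c_r|/\sqrt\eta)$. The $i$th summand is the conditional probability, given $Z$, that $c_r$ separates $Y_i$ from $Z_i$. Each sum has independent terms in $[0,1]$ and mean at most $k\sqrt\eta$. So Hoeffding's inequality gives $E_\mu X\le Kk^{2/3}$.

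Since $h_i^+=\bar\chi_i'1\{z_i\le c_N\}$, we have $\sum_i|h_i^+-\bar q_{iN}|\le X$. Here and below, the index $r$ is set equal to $N(Z)$ after smoothing. Define
$$\hat V=\sum_i\bar q^*_{iN}+X+x.$$
When (A.16) holds,
$$V^+\le\hat V\le V^++\Lambda(\mu)+2X+2x.$$
By Lemma A.3, Theorem 4.2 and (A.15), there is a strictly dominating $\psi^*$ such that, on $[0,M]^k$,
$$R(\psi^*,\mu)\le R(\chi,\mu)+\Delta(\pi,\mu)+K\{Mk^{31/32}+\Lambda(\mu)\}.\tag{A.17}$$

*Step 2: the penalty.* Clearly $\Delta(\pi,\mu)\le\mathrm{FRR}(\psi^0,\mu)$. It remains to compare $\Delta(\pi,\mu)$ with $\Delta(\chi,\mu)$.

One of the sets $\{i:Y_i>c_{N(Z)}\}$ and $\{i:Y_i>c_{N(Y)}\}$ contains the other. Hence
$$E\|\psi^0(Y)-\psi^0(Z)\|_1\le E|N(Y)-N(Z)|+2EX\le2\,\mathrm{sd}_\mu(N)+Kk^{5/6}.$$
The last step compares both counts with $E_\mu N(Z)$ and uses the total variation bound.

Let $f$ be $V^-$ or $D$. Then $f$ is convex in its first argument, $K$-Lipschitz for $\|\cdot\|_1$ in both arguments, and at most $Kk$. It does not increase when $a_i$ is raised at a coordinate with $a_i^0=1$. Therefore
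$$\begin{aligned}Ef(\pi(Z),\psi^0(Z))&\le Ef(\chi'(Y),\psi^0(Z))\\&\le Ef(\chi'(Y),\psi^0(Y))+K\{\mathrm{sd}_\mu(N)+k^{5/6}\}\\&\le Ef(\chi(Z),\psi^0(Z))+K\{\mathrm{sd}_\mu(N)+k^{31/32}\}.\end{aligned}$$
Substitution in (A.17) completes the proof. □

PROOF OF COROLLARY 5.5. Take $M=\log k$ for large $k$. On $\Omega_k(\gamma)$ we have $\Lambda(\mu)\le ke^{-\lambda\gamma}=o(k)$. Parts (i) and (ii) follow from Theorem 5.4 and Lemma 3.4.

For (iii), suppose there are $k_0$ true hypotheses, and let $V(t)$ count those with $Z_i>t$. The loss of $\chi^t$ is
$$(1+b)V(t)-b\,\#\{i:Z_i>t\}+b(k-k_0).$$
Estimate $V(t)$ by $\hat k_0\bar\Phi(t)$, where $\hat k_0=\sum_ie^{-\lambda Z_i-\lambda^2/2}$. The statistic $\hat k_0$ has mean $k_0+\Lambda(\mu)$ and variance at most $ke^{\lambda^2}=k^{17/16}$. With the Dvoretzky–Kiefer–Wolfowitz inequality, this gives
$$E\sup_t|\hat k_0\bar\Phi(t)-V(t)|=o(k),$$
uniformly on $\Omega_k(\gamma)$.

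Let $\chi$ use a rational cutoff that minimizes the estimated loss to within $1$, ignoring the term that does not depend on $t$. Then $R(\chi,\mu)\le\inf_tR(\chi^t,\mu)+o(k)$. Apply (i) and average $\psi^*$ over permutations. Averaging preserves both strict domination and the bound. □

## A.4. Proof of Theorem 5.7.

By Theorem 4.1, $E_\mu|\psi|\ge E_\mu N$. So the reduction in FRR is at most the reduction in FAR, and it suffices to bound the latter.

When $H_i$ is the only true hypothesis, the FRR condition says that $E\psi_i\le E\psi_i^0$. By continuity, this holds whenever $\mu_i=0$. Let $N^{(i)}$ be the value of $N$ when $z_i$ is replaced by $\infty$. For step-up, $\psi^0_i=1\{z_i>c_{N^{(i)}}\}$. Hence, when $\mu_i$ is replaced by $0$, the test $\psi_i$ has level at most $\alpha E_\mu N^{(i)}/k$. The Neyman–Pearson lemma gives
$$E_\mu\psi_i\le F_{\mu_i}(\alpha E_\mu N^{(i)}/k).$$

Take any sequence of such procedures and of mean vectors, with $k\to\infty$. Pass to a subsequence on which (A.1) holds. Altering one observation changes the empirical distribution function by at most $1/k$. So the proof of (A.1) also gives $\max_i\alpha E_\mu N^{(i)}/k\to t_0$.

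Fix $t\in(t_0,1)$. For large $k$ we have $E_\mu\psi_i\le P_\mu(p_i<t)$ for all $i$. The reduction in FAR is then at most
$$E_\mu(\#\{i:p_i<t\}-N)_+=k\{F(t)-t_0/\alpha\}_++o(k).$$
Let $t\downarrow t_0$ and use (A.1). The reduction is $o(k)$ along the subsequence. Since the original sequence was arbitrary, the bound is uniform. □
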